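# Neural Networks With $n$ Multiplications for Continuous Piecewise Quadratic Functions on Polytopal Partitions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Teichrib and Schulze Darup proved that neural networks (NNs) with rectified linear unit (relu) or maxout activation represent every continuous piecewise quadratic (PWQ) function on a polyhedral partition of a polytope in $\mathbb R^n$, provided that all $n(n+1)/2$ products of the inputs are supplied. We show that $n$ multiplications suffice. Every such function is a continuous piecewise affine (PWA) function plus $n$ products of continuous PWA functions. If one piece has a definite Hessian, no network of relu, maxout, and product neurons uses fewer. If the function is quadratic on each of the $S$ simplices of a triangulation, the PWA functions can be computed by two hidden relu layers with $O_n(S)$ parameters. The constant is not explicit, but it depends only on $n$. For NNs that end in a layer of squaring neurons, the known width bound grows with the mesh. We show that the optimal worst-case width of this layer is $2n+1$. The main tool is an isometric folding theorem with a bounded number of pieces per simplex.

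**INDEX TERMS** Exact representation, isometric folding, multiplicative complexity, neural networks, predictive control.

## I. INTRODUCTION

Exact representation theorems indicate which topology an NN needs for a given class of functions. In model predictive control (MPC) of constrained linear systems with quadratic cost, the control law is PWA and the optimal value function is PWQ [2]. Continuous PWA functions are precisely the outputs of relu NNs [3], and two hidden layers are now known to suffice [4], [5]. PWQ functions also require multiplications, and it is natural to ask how many.

Teichrib and Schulze Darup [1] write a PWQ function as a difference of two maxima and derive exact maxout and relu NNs from this form. Their NNs receive all $n(n+1)/2$ quadratic monomials as inputs. Their size is governed by the number $\hat s$ of regions after a refinement of the partition, which can be of order $H^n$ for $H$ hyperplanes. Max-min representations of piecewise polynomials are studied in [6].

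Another approach is to square the neurons of the last layer, as in [7]. Exact representations with relu and squared relu neurons appear in [8]. The strongest result of this kind that we know is due to Hu and Xu [9, Prop. 4.4]. On a triangulation with $S$ simplices, at most $\Delta$ of which meet at a vertex, they use two relu layers and one squaring neuron for each vertex and each edge.

We determine the optimal number of multiplications and attain it with NNs of size linear in $S$. Table 1 compares the results.

**TABLE 1.** Exact NNs for continuous PWQ functions on a polytope.

| | Multiplications | Relu layers | Relu neurons |
|---|---|---|---|
| [1, Thm. 7] | $n(n+1)/2$ products | $\lceil\log_2\hat s\rceil$ | $O(\hat s\log\hat s)$ |
| [9, Prop. 4.4] | one square per vertex and edge | 2 | $O_n(\Delta^nS)$ |
| Theorem 9 | $n$ products, or $2n+1$ squares | 2 | $O_n(S)$ |

Unlike the hidden layers in [9], ours depend on the function and not only on the mesh.

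Section II collects background and relates the problem to isometric foldings. Section III proves the folding theorem. Section IV contains the representation, the NNs, and the lower bounds. Examples follow in Section V, and Section VI concludes.

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for unit vectors, $\mathbf 1$ for the all-ones vector, and $\operatorname{supp}y=\{i\mid y_i\ne0\}$. Constants in $O_n(\cdot)$ depend only on $n$. A *dissection* is a finite cover by full-dimensional sets with disjoint interiors. In a *triangulation*, the simplices must also meet in common faces.

## II. PRELIMINARIES AND BACKGROUND

Except in Corollary 6, $\Omega\subset\mathbb R^n$ is a convex polytope with non-empty interior. A continuous function $\varphi:\Omega\to\mathbb R$ is PWQ if $\Omega$ is dissected into polyhedra $\mathcal R^{(1)},\dots,\mathcal R^{(s)}$ with

$$\varphi(x)=x^\top Q^{(i)}x+l^{(i)}x+c^{(i)}\quad\text{for }x\in\mathcal R^{(i)}.\tag{1}$$

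A triangulation of $\Omega$ is *adapted* if $\varphi$ is quadratic on each simplex, and $S$ denotes its number of $n$-simplices. For a partition that is itself a triangulation, we can take $S=s$. In general, triangulating the arrangement of the $H$ hyperplanes that define the regions gives $S=O_n(H^n)$ [10, Ch. 6].

### A. NEURAL NETWORKS

Each neuron receives affine combinations of the inputs and of earlier neurons. A relu neuron returns $\max\{0,u\}$, a maxout neuron $\max\{u_1,\dots,u_p\}$, and a *product neuron* $u_1u_2$. A *squaring neuron* returns $u^2$ or $\max\{0,u\}^2$, and our results hold for either choice.

We use two known facts.

- Every continuous PWA function on $\Omega$ is a difference of two maxima of finitely many affine functions [11].
- Every continuous PWA function on $\mathbb R^m$ with finitely many pieces is represented by a relu NN with two hidden layers [4, Thm. 1].

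### B. REPRESENTATION OF PWQ FUNCTIONS

After the partition has been refined, if necessary, to satisfy [1, Assumptions 1 and 2], there are affine functions $h^{(i)}$ with

$$\varphi=\max_{1\le i\le\hat s}\{\varphi^{(i)}+h^{(i)}\}-\max_{1\le i\le\hat s}\{h^{(i)}\},\tag{2}$$

where the $\varphi^{(i)}$ are the quadratic pieces [1, Thm. 5]. Thus $\varphi$ is a PWA function of the vector $\xi(x)$ of all monomials of degree one and two.

If products are formed only at the input, their quadratic parts must span all the $Q^{(i)}$. Saving multiplications therefore requires placing them elsewhere. We aim for

$$\varphi=h+\|F\|^2-\|G\|^2=h+\sum_{k=1}^n(F_k+G_k)(F_k-G_k)\tag{3}$$

with continuous PWA maps $F,G:\Omega\to\mathbb R^n$ and $h:\Omega\to\mathbb R$.

### C. ISOMETRIC FOLDINGS

Zalgaller [12] and Krat [13] showed that an $n$-dimensional complex of Euclidean simplices has a piecewise linear isometry into $\mathbb R^n$. Akopyan [14] strengthened this result. Minemyer [15, Cor. 3] extended it to indefinite metrics and targets of signature $(n,n)$ by adding a large multiple of the equilateral metric.

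The matrices $Q^{(i)}$ define such an indefinite metric, and an isometry $(F,G)$ makes $\varphi-\|F\|^2+\|G\|^2$ piecewise affine. The bare existence of (3) can therefore be deduced from [15], although we have not seen this connection made. That route gives no bound in terms of $S$, because the subdivisions depend on the metric. Isometries without subdivision exist, but their target dimension grows with the vertex degree [16]. A subdivision independent of the metric is known for flat tori in $\mathbb R^3$ [17].

We obtain the optimal dimension and a linear number of pieces together. The idea of folding along Voronoi cells comes from the work of Zalgaller and Krat, as presented in [18]. We arrange this construction so that its combinatorics survive small changes of the metric. It then has to be designed only once, on a single simplex. Our proofs do not use the folding theorems just cited.

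## III. QUADRATIC FORMS ON SIMPLICIAL COMPLEXES

A *complex* $K$ on a finite set $V$ is a family of subsets of $V$, called simplices, that contains all singletons and is closed under taking subsets. Its *rank* is the largest cardinality of a simplex. For $\sigma\in K$, let $\mathbb R^\sigma\subseteq\mathbb R^V$ be the coordinate subspace and $\mathcal C_\sigma$ its non-negative orthant. Put $|K|=\bigcup_\sigma\mathcal C_\sigma$.

A symmetric matrix $B\in\mathbb R^{V\times V}$ is *positive on $K$* if it is positive definite on every $\mathbb R^\sigma$. A map on $|K|$ *has $N$ pieces* if every $\mathcal C_\sigma$ can be dissected, within $\mathbb R^\sigma$, into at most $N$ simplicial cones on which the map is linear. Such a map is continuous.

A *colouring* $c:K\to K_0$ is a map between the vertex sets that sends each simplex bijectively onto a simplex. We extend it linearly by $c(e_i)=e_{c(i)}$, so that it identifies $\mathbb R^\sigma$ with $\mathbb R^{c(\sigma)}$. The pair $(K,B)$ is an *$\varepsilon$-copy* of $(K_0,B_0)$ if some colouring satisfies

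$$|B_{i,j}-(B_0)_{c(i),c(j)}|\le\varepsilon\quad\text{whenever }\{i,j\}\in K,$$

including $i=j$. The complex $K$ may be arbitrarily large compared with $K_0$.

### A. SUFFICIENT CONDITIONS

We first describe a step that lowers the rank by one. It uses a finite set $\Sigma\subset|K|\setminus\{0\}$ of *sites*, which meets every $\mathcal C_\sigma\ne\{0\}$, and a linear function $T_v:\mathbb R^V\to\mathbb R$ for each site $v$. For $y\in\mathcal C_\sigma\setminus\{0\}$, let

$$t(y)=\max_{v\in\Sigma\cap\mathcal C_\sigma}T_v(y),$$

and let $\mathcal A(y)$ be the set of maximizers. We call these sites *active* at $y$.

*Assumption 1:* For all $\sigma\in K$ and $y\in\mathcal C_\sigma\setminus\{0\}$:

(a) $t(y)>0$, and $\operatorname{supp}v\subseteq\operatorname{supp}y$ for all $v\in\mathcal A(y)$;

(b) the functions $T_v$ with $v\in\mathcal A(y)$ are linearly independent on $\mathbb R^{\operatorname{supp}y}$;

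(c) if $y$ is a site, then $\mathcal A(y)=\{y\}$.

By (a), $t(y)$ and $\mathcal A(y)$ do not depend on the choice of $\sigma$. We set $t(0)=0$ and regard all sites as active at $0$. Let $\mathcal W$ consist of $0$ and all points with at least two active sites.

To describe $\mathcal W$, consider

$$\mathcal P_\sigma=\{y\in\mathbb R^\sigma\mid y\ge0,\ T_v(y)\le1\text{ for all }v\in\Sigma\cap\mathcal C_\sigma\}.\tag{4}$$

By (a), this is a polytope, and $\mathcal P_\tau$ is a face of it for $\tau\subseteq\sigma$. By (b), the inequalities that are tight at any one point are linearly independent. A non-empty face contained in $\{t=1\}$ is determined by its *label* $(\tau,\mathcal A)=(\operatorname{supp}y,\mathcal A(y))$, where $y$ is any point of its relative interior. The face has dimension $|\tau|-|\mathcal A|$.

The faces with $|\mathcal A|\ge2$ form a polytopal complex whose cone is $\mathcal W$. Let $K'$ be the complex whose vertices are these faces and whose simplices are their chains under inclusion. If $K$ has rank at most $d$, then $K'$ has rank at most $d-1$.

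Let $J$ be the matrix whose column for a face $E$ is the mean of the vertices of $E$. It realizes the barycentric subdivision. Hence $J$ maps $|K'|$ bijectively onto $\mathcal W$, and it is injective on $\mathbb R^\chi$ for every chain $\chi$. If $(\tau,\mathcal A)$ labels the largest face of $\chi$, then

$$T_v(Jz)=\mathbf 1^\top z\quad\text{for all }z\in\mathbb R^\chi,\ v\in\mathcal A.\tag{5}$$

In particular, $t(Jz)=\mathbf 1^\top z$ on $|K'|$.

*Lemma 1:* Let Assumption 1 hold, let $K$ have rank at most $d$, and let each $\mathcal C_\sigma$ contain at most $m$ sites. Suppose that $q:|K|\to\mathbb R$ satisfies

$$q(u+av)=q(u)\quad\text{for all }u\in\mathcal W,\ v\in\mathcal A(u),\ a\ge0.\tag{6}$$

Suppose also that $q(Jz)=\|F'(z)\|^2$ on $|K'|$, where $F':|K'|\to\mathbb R^k$ has $N'$ pieces. Then $q=\|F\|^2$ for a map $F:|K|\to\mathbb R^k$ such that $(t,F)$ has $(m+d)^dN'$ pieces.

*Proof:* Fix $\sigma\neq\emptyset$. The cones over the facets of $\mathcal P_\sigma$ with labels $(\sigma,\{v\})$ dissect $\mathcal C_\sigma$. Such a facet $E$ contains the point $v/t(v)$. The facets of $E$ have labels $(\sigma\setminus\{i\},\{v\})$ or $(\sigma,\{v,w\})$. Those of the first kind contain $v/t(v)$ by (a). Those of the second kind do not, by (c).

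Therefore, $E$ is dissected by the pyramids with apex $v/t(v)$ over its facets of the second kind. Subdividing these facets barycentrically, we dissect $\mathcal C_\sigma$ into simplicial cones

$$\{av+Jz\mid a\ge0,\ z\in\mathcal C_\chi\},\tag{7}$$

where $|\chi|=|\sigma|-1$ and $v$ is active on $J\mathcal C_\chi$. For $|\sigma|=1$, there is one such cone, with $\chi=\emptyset$. Each cone corresponds to a maximal flag of the simple polytope $\mathcal P_\sigma$, which has at most $m+d$ facets. So there are at most $(m+d)^d$ cones.

On (7), define $F(av+Jz)=F'(z)$. We check that $z$ depends only on the point $y=av+Jz$. By (c), $v$ is the only active site at $a'v+Jz$ for every $a'>0$. If $y\in\mathcal W$, this forces $a=0$ and $Jz=y$. Otherwise, $v$ is determined by $y$, and $Jz$ is the first point of $\mathcal W$ on the ray from $y$ in direction $-v$. Since $J$ is injective on $|K'|$, the map $F$ is well defined on $|K|$.

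By (6), $q(y)=q(Jz)=\|F(y)\|^2$. Finally, $t=T_v$ on (7), and the pieces of $F'$ in $\mathcal C_\chi$ dissect (7) into at most $N'$ simplicial cones on which $F$ is linear. ■

The next lemma transfers this step from a fixed complex to all complexes coloured by it.

*Lemma 2:* Let $\Sigma_0$ and $T^0_v$ satisfy Assumption 1 on $K_0$, with associated $K_0'$ and $J_0$. For every $\eta>0$, there is an $\varepsilon>0$ with the following property. Let $c:K\to K_0$ be any colouring, let $\Sigma=\{v\in|K|\mid c(v)\in\Sigma_0\}$, and suppose that

$$|T_v(y)-T^0_{c(v)}(c(y))|\le\varepsilon\|y\|\quad\text{for all }\sigma\in K,\ v\in\Sigma\cap\mathcal C_\sigma,\ y\in\mathbb R^\sigma.$$

Then Assumption 1 holds on $K$. Applying $c$ to the labels gives a colouring $K'\to K_0'$, and $c$ maps each column of $J$ to within distance $\eta$ of the corresponding column of $J_0$.

*Proof:* Identify $\mathbb R^\sigma$ with $\mathbb R^{c(\sigma)}$. Then (4) is a perturbation of the system that defines the corresponding polytope $\mathcal P^0$ of $K_0$. For small $\varepsilon$, the function $t$ stays positive and the perturbed polytopes are uniformly bounded.

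At a vertex of $\mathcal P^0$, exactly $|\sigma|$ inequalities are tight, and they are independent. Hence the vertex persists with the same tight set, these inequalities stay independent, and the vertex moves continuously.

No other vertices appear. Otherwise, there would be perturbations with $\varepsilon\to0$ whose additional vertices share one tight set of size at least $|\sigma|$ and converge to a point of $\mathcal P^0$. These inequalities are tight at the limit. They are therefore independent and form the tight set of a vertex of $\mathcal P^0$, which is a contradiction.

In both polytopes, the tight sets of points are exactly the subsets of the tight sets of vertices. Thus the labels and their incidences are unchanged. This gives (a), (b), the colouring, and the claim about $J$. Condition (c) consists of finitely many strict inequalities and also persists. Since $K_0$ has finitely many simplices, one $\varepsilon$ serves all $K$. ■

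### B. FEASIBILITY OF THE CONDITIONS

For a positive form, the conditions can be met by a suitable Voronoi diagram. The appendix contains the construction.

*Lemma 3:* If $B$ is positive on $K$, there is a finite set of sites with $v^\top Bv=1$ for which the functions $T_v(y)=y^\top Bv$ satisfy Assumption 1.

We can now iterate the reduction step.

*Proposition 4:* Let $B_0$ be positive on a complex $K_0$ of rank at most $d$. There are $\varepsilon>0$ and $N\in\mathbb N$ such that every $\varepsilon$-copy $(K,B)$ of $(K_0,B_0)$ admits a map $F:|K|\to\mathbb R^d$ with $N$ pieces and

$$y^\top By=\|F(y)\|^2\quad\text{for all }y\in|K|.$$

*Proof:* We use induction on $d$. For $d=0$, we have $|K|=\{0\}$.

For $d\ge1$, choose sites for $(K_0,B_0)$ by Lemma 3 and put $B_0'=J_0^\top B_0J_0-\mathbf 1\mathbf 1^\top$. We claim that $B_0'$ is positive on $K_0'$. Let $z\in\mathbb R^\chi\setminus\{0\}$ and $u=J_0z\ne0$. By (5), two different sites $v,w$ satisfy $T^0_v(u)=T^0_w(u)=\mathbf 1^\top z$, and $u,v,w$ lie in a common $\mathbb R^\tau$. The Cauchy–Schwarz inequality gives

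$$z^\top B_0'z=u^\top B_0u-(u^\top B_0v)^2\ge0,$$

with equality only if $u$ is a multiple of $v$. That is impossible because $T^0_v(v)\ne T^0_w(v)$. The induction hypothesis therefore provides $\varepsilon'$ and $N'$ for $(K_0',B_0')$.

Let $(K,B)$ be an $\varepsilon$-copy of $(K_0,B_0)$. Take $\Sigma$ as in Lemma 2 and set

$$T_v(y)=\frac{y^\top Bv}{\sqrt{v^\top Bv}}.$$

By Lemma 2, we can choose $\varepsilon$, independently of $(K,B)$, so that Assumption 1 holds and $(K',B')$ with $B'=J^\top BJ-\mathbf 1\mathbf 1^\top$ is an $\varepsilon'$-copy of $(K_0',B_0')$.

Put $q(y)=y^\top By-t(y)^2$. The expression $y^\top By-T_v(y)^2$ does not change when a multiple of $v$ is added to $y$, so (6) holds. Moreover, $q(Jz)=z^\top B'z$ on $|K'|$. By induction, this equals $\|F'(z)\|^2$ for a map into $\mathbb R^{d-1}$ with $N'$ pieces.

Lemma 1 now gives $q=\|\tilde F\|^2$ with $\tilde F:|K|\to\mathbb R^{d-1}$, and we take $F=(t,\tilde F)$. The number of sites in each $\mathcal C_\sigma$ is determined by $K_0$, so the bound on the pieces does not depend on $(K,B)$. ■

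## IV. REPRESENTATION OF PWQ FUNCTIONS

After a fixed form has been added, a small multiple of any PWQ function becomes an $\varepsilon$-copy of one standard simplex. This leads to our main result.

**Theorem 5:** For every $n$, there is a constant $\gamma_n$ with the following property. Let $\varphi$ be a continuous PWQ function on a polytope $\Omega\subset\mathbb R^n$, with an adapted triangulation of $S$ simplices. Then there are continuous maps $F,G:\Omega\to\mathbb R^n$ and $h:\Omega\to\mathbb R$ such that

$$\varphi(x)=h(x)+\sum_{k=1}^n\big(F_k(x)+G_k(x)\big)\big(F_k(x)-G_k(x)\big)\quad\text{for all }x\in\Omega,$$

and $\Omega$ can be dissected into at most $\gamma_nS$ simplices on which $F$, $G$, and $h$ are affine. With the same bound, one can also write

$$\varphi=b+\|\hat F\|^2-\|G\|^2,\tag{8}$$

where $b\in\mathbb R$ and $\hat F:\Omega\to\mathbb R^{n+1}$ is continuous and PWA.

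*Proof:* Let $K$ be the barycentric subdivision of the triangulation, with vertices $x_i$, $i\in V$. It has $(n+1)!\,S$ maximal simplices. Let $K_0$ consist of all subsets of $\{0,\dots,n\}$. Assigning to each barycentre the dimension of its face gives a colouring $c:K\to K_0$.

Barycentric coordinates identify $\Omega$ with $\{y\in|K|\mid\mathbf 1^\top y=1\}$. In these coordinates, $\varphi=y^\top Ay$, where

$$A_{i,j}=2\varphi\Big(\frac{x_i+x_j}2\Big)-\frac{\varphi(x_i)+\varphi(x_j)}2$$

for $\{i,j\}\in K$, and $A_{i,j}=0$ otherwise. For $\delta>0$, put $B=I+\delta A$, so that

$$\delta\varphi=y^\top By-\|y\|^2.\tag{9}$$

Let the rows of $U\in\mathbb R^{n\times(n+1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Since $c$ is injective on $\operatorname{supp}y$,

$$\|y\|^2=\|c(y)\|^2=\frac1{n+1}+\|Uc(y)\|^2\quad\text{if }\mathbf 1^\top y=1.\tag{10}$$

We take $G=\delta^{-1/2}Uc(y)$. For small $\delta$, Proposition 4 applies with $(K_0,I)$ and $d=n+1$. Together with (9) and (10), it gives (8).

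To obtain (3), we replace the first reduction step by one that costs no multiplication. Use the sites $e_i$ and the functions

$$T_{e_i}(y)=y^\top Be_i+\tfrac12(1-B_{i,i})\,\mathbf 1^\top y.$$

For $(K_0,I)$, these are the coordinates $y_i$, which satisfy Assumption 1. By Lemma 2, the assumption also holds on $K$ for small $\delta$. Define

$$q(y)=y^\top By-(\mathbf 1^\top y)\big(2t(y)-\mathbf 1^\top y\big).$$

Wherever $e_i$ is active, expanding gives

$$q(y)=\big(y-(\mathbf 1^\top y)e_i\big)^\top B\,\big(y-(\mathbf 1^\top y)e_i\big).$$

Hence (6) holds. On $|K'|$, we have $q(Jz)=z^\top B'z$ with

$$B'=J^\top BJ+gg^\top-g\mathbf 1^\top-\mathbf 1g^\top,\qquad g=J^\top\mathbf 1.$$

Let $B_0'$ be the same matrix formed for $(K_0,I)$. It is positive on $K_0'$. Indeed, let $z\in\mathbb R^\chi\setminus\{0\}$ and $u=J_0z\neq0$. By (5), $u_i=u_j=\mathbf 1^\top z$ for some $i\ne j$. Thus $u$ is not a multiple of $e_i$, and

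$$z^\top B_0'z=\|u-(\mathbf 1^\top u)e_i\|^2>0.$$

The complex $K_0'$ has rank at most $n$. Proposition 4 provides $\varepsilon'$ and $N'$ for $(K_0',B_0')$, and both depend only on $n$. By Lemma 2, $(K',B')$ is an $\varepsilon'$-copy of this pair for small $\delta$. Lemma 1 then gives $q=\|\tilde F\|^2$, where $\tilde F$ maps into $\mathbb R^n$ and $(t,\tilde F)$ has $O_n(1)$ pieces.

For $\mathbf 1^\top y=1$, we conclude that $y^\top By=2t-1+\|\tilde F\|^2$. With (9) and (10), this is (3) for

$$F=\delta^{-1/2}\tilde F,\qquad h=\delta^{-1}\Big(2t-1-\frac1{n+1}\Big).$$

In both representations, each maximal simplex of $K$ is dissected into $O_n(1)$ simplices. The function $\varphi$ affects the choice of $\delta$, but not this bound. ■

One more product covers unbounded domains.

*Corollary 6:* Let $\varphi$ be continuous and of the form (1) on a possibly unbounded convex polyhedron $\Omega\subseteq\mathbb R^n$ with non-empty interior. Then $\varphi$ is a sum of $n+1$ products of continuous PWA functions with finitely many pieces.

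*Proof:* Triangulate the closed cone generated by $\{1\}\times\Omega$ by simplicial cones on each of which $x_0^2\varphi(x/x_0)$ extends to a quadratic form. A facet shared by two cones does not lie in $\{x_0=0\}$, so their forms agree on it. By convexity, any two cones containing a given point are joined by a chain of cones that contain this point and successively share facets. The forms therefore define a single function.

In coordinates $y\in|K|$ with respect to the generators of the barycentric subdivision, this function is $y^\top Ay$. For small $\delta$, Proposition 4 gives $\delta y^\top Ay=\|F(y)\|^2-\|c(y)\|^2$, with both vectors in $\mathbb R^{n+1}$. Factor the differences of squares and set $x_0=1$. ■

### A. REPRESENTATION BY NEURAL NETWORKS

It remains to compute the PWA functions in Theorem 5. From here on, $\Omega$ is again bounded.

#### 1) MAXOUT NEURAL NETWORKS

*Theorem 7:* Every continuous PWQ function (1) is represented by one layer of $2n+2$ maxout neurons with input $x$, followed by $n$ product neurons and an output that is affine in both layers.

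*Proof:* By [11], the $2n+1$ components of $(F,G,h)$ have the form $a_k-b_k$ with convex PWA functions $a_k,b_k$. Use one maxout neuron for $\sum_jb_j$ and one for each $a_k+\sum_{j\ne k}b_j$. Every component is a difference of two of these neurons, and (3) gives the claim. ■

#### 2) RELU NEURAL NETWORKS

We split a function into linearly many terms of bounded complexity by coning from a point. For PWA functions, this idea is found in Calegari [19], and a planar decomposition in Zanotti [20]. We prove the variant that we need.

*Lemma 8:* Let $r\in\{1,2\}$. Let $f:\Omega\to\mathbb R$ be continuous and equal to a polynomial $f_j$ of degree at most $r$ on each simplex of a dissection $\Delta_1,\dots,\Delta_M$. Then $f$ is represented by a relu NN with two hidden layers and $O_n(M)$ neurons and non-zero parameters. The input is $x$ for $r=1$ and $\xi(x)$ for $r=2$.

*Proof:* Choose $p$ in the interior of $\Delta_1$ and outside all facet hyperplanes. For $x\in\Omega$ and $a\ge0$, put $x(a)=(x+ap)/(1+a)\in\Omega$. Let $\beta_{j,0},\dots,\beta_{j,n}$ be the barycentric coordinates of $\Delta_j$, and set $\ell_{j,k}=-\beta_{j,k}(x)/\beta_{j,k}(p)$. For $j\ge2$, define

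$$a_j=\max\Big\{0,\max_{\beta_{j,k}(p)>0}\ell_{j,k}\Big\},\qquad b_j=\max\Big\{a_j,\min_{\beta_{j,k}(p)<0}\ell_{j,k}\Big\}.$$

If $a_j<b_j$, then $x(a)\in\Delta_j$ exactly for $a\in[a_j,b_j]$, and $x(a)$ is an interior point for $a\in(a_j,b_j)$. Otherwise, the path meets $\Delta_j$ for at most one value of $a$. For large $a$, the path lies in $\Delta_1$.

The function $D_j(x,a)=(1+a)^r(f_j-f_1)(x(a))$ is a polynomial of degree at most $r$ in $(x,a)$. Telescoping the continuous function $(1+a)^r(f-f_1)(x(a))$ along the path gives

$$f(x)=f_1(x)+\sum_{j=2}^M\big(D_j(x,a_j)-D_j(x,b_j)\big).\tag{11}$$

Consider the PWA function

$$\Lambda_j(u_*,u_0,\dots,u_n)=\max\Big\{0,\ \min_{\beta_{j,k}(p)<0}u_k-\max\Big\{u_*,\max_{\beta_{j,k}(p)>0}u_k\Big\}\Big\}.$$

Every increasing function $\psi$ satisfies

$$\psi(b_j)-\psi(a_j)=\Lambda_j\big(\psi(0),\psi(\ell_{j,0}),\dots,\psi(\ell_{j,n})\big).$$

Since $\Omega$ is bounded, there is an $L>0$ such that $D_j(x,a)+La$ is increasing in $a$ on an interval containing $0$ and all $\ell_{j,k}$, for all $x\in\Omega$. Apply the identity to this function and to $La$. Each summand in (11) becomes a difference of two values of $\Lambda_j$, whose arguments are polynomials of degree at most $r$ in $x$.

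There are at most $2^{n+1}$ different functions $\Lambda_j$. By [4, Thm. 1], each has a relu NN with two hidden layers and size $O_n(1)$. We place these NNs in parallel and pass $f_1$ through both layers by its positive and negative parts. ■

**Theorem 9:** Let $\varphi$ be a continuous PWQ function on a polytope in $\mathbb R^n$, with an adapted triangulation of $S$ simplices. Each of the following topologies represents $\varphi$ with $O_n(S)$ neurons and non-zero parameters:

(i) input $x$, two hidden relu layers, $n$ product neurons, and an output that is affine in the products and the second relu layer;

(ii) input $x$, two hidden relu layers, $2n+1$ squaring neurons, and an output that is affine in the squaring neurons;

(iii) the input $\xi(x)$ used in [1], two hidden relu layers, and an affine output.

*Proof:* For (i), apply Lemma 8 to the components of $(F,G,h)$ in Theorem 5. For (ii), apply it to the absolute values of the $2n+1$ components of $(\hat F,G)$ in (8). Taking an absolute value cuts each simplex by at most one hyperplane, so $O_n(S)$ simplices still suffice. Part (iii) is Lemma 8 with $r=2$. ■

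### B. OPTIMALITY OF THE TOPOLOGIES

The following lower bounds match Theorem 9. The argument for (a) is classical in algebraic complexity (cf. [21]), and the function used for (c) is taken from [22].

*Theorem 10:*

(a) If some $Q^{(i)}$ is definite, every feed-forward NN of relu, maxout, and product neurons with input $x$ that represents $\varphi$ contains at least $n$ product neurons, wherever they are placed.

(b) On every $\Omega$, some continuous PWQ function requires $2n+1$ squaring neurons in topology (ii), even if arbitrarily many relu layers are allowed.

(c) For $n\ge2$, some continuous PWQ function cannot be represented in topology (i) or (ii) with only one relu layer, whatever the widths.

(d) If a triangulation has $D$ vertices and edges in total, some continuous PWQ function on it requires at least $D$ non-zero parameters in each topology of Theorem 9.

*Proof:* (a) Process the neurons in order, starting from the interior of $\mathcal R^{(i)}$. By repeatedly passing to a smaller open set, we can ensure that all neurons are polynomials there and that each relu or maxout neuron always selects the same argument. Fix a point of this set, and let $a_k,b_k$ be the inputs of the $k$-th product neuron. From

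$$\nabla^2(ab)=a\nabla^2b+b\nabla^2a+\nabla a\nabla b^\top+\nabla b\nabla a^\top,$$

it follows inductively that the Hessian of every neuron at this point is a linear combination of the matrices $\nabla a_k\nabla b_k^\top+\nabla b_k\nabla a_k^\top$. With fewer than $n$ products, some $u\ne0$ is orthogonal to all $\nabla a_k$. Then $u^\top Q^{(i)}u=0$, which contradicts definiteness.

(b) Take a triangulation with two disjoint $n$-simplices. Quadratic interpolation at the vertices and edge midpoints gives a continuous PWQ function that equals $1+\|x\|^2$ on the first simplex and $-1-\|x\|^2$ on the second.

Let $b$ be the output bias and $w_k$ the output weights. On an open subset of the first simplex, each squaring neuron is the square of an affine function. After homogenization,

$$(1-b)x_0^2+\|x\|^2=\sum_kw_k\ell_k(x_0,x)^2$$

with linear functions $\ell_k$. So at least $n$ weights are positive, and at least $n+1$ if $b<1$. Likewise, at least $n$ weights are negative, and at least $n+1$ if $b>-1$. At least one of these two conditions on $b$ holds.

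(c) Assume that $0$ is an interior point of $\Omega$, and take $\varphi=\max\{0,x_1,x_2\}$. With one relu layer, the directional derivative $\psi(u)$ of the output at $0$ is a linear combination of linear functions and their positive parts. Hence $\psi(u)-\psi(-u)$ is linear. For $\varphi$, however, this expression equals $1$ at each of $e_1$, $e_2$, and $e_1+e_2$.

(d) The values at the $D$ vertices and edge midpoints can be prescribed freely. There are countably many wiring patterns with fewer than $D$ parameters. Each defines a locally Lipschitz map from its parameters to these values, and the image has measure zero in $\mathbb R^D$. ■

The standard triangulation of a cubical grid has $D\ge S/n!$. The order $S$ of the number of parameters is therefore optimal in the worst case.

*Remark 1:* Consider linear MPC with a positive definite state weight and a bounded, full-dimensional feasible set. The optimal value function is then strongly convex, so all $Q^{(i)}$ are positive definite. By Theorems 9 and 10, it requires exactly $n$ product neurons, whatever the horizon and the number of constraints.

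## V. EXAMPLES

### A. THE REDUCTION STEP IN THE PLANE

Let generators $v_i$ divide $\mathbb R^2$ into any finite number of pointed sectors. For $x=y_iv_i+y_{i+1}v_{i+1}$ with $y_i,y_{i+1}\ge0$, let

$$\varphi(x)=y_i^2+y_{i+1}^2+2\alpha_iy_iy_{i+1},\qquad|\alpha_i|<1.$$

The generators can serve as sites, and $\mathcal W$ consists of the rays $y_i=y_{i+1}$. With $\overline y=\max\{y_i,y_{i+1}\}$ and $\underline y=\min\{y_i,y_{i+1}\}$, the construction gives

$$\varphi=(\overline y+\alpha_i\underline y)^2+\Big(\sqrt{1-\alpha_i^2}\;\underline y\Big)^2.$$

Both brackets are continuous, because $\underline y$ vanishes where $\alpha_i$ changes. Two squares thus serve all sectors at once.

### B. THE EXAMPLE OF TEICHRIB AND SCHULZE DARUP

A check on each of its six regions shows that the function in [1, Sec. V-A] equals

$$\tfrac12-|x_1|-|x_2|+2(x_2-x_1)\,|x_2-x_1|-4\max\{0,-x_1\}\max\{0,x_2\}.$$

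This formula, found by inspection, has the form (3) with two products. One piece has $Q^{(3)}=2I$, so two are necessary by Theorem 10(a).

## VI. CONCLUSION AND SUMMARY

For continuous PWQ functions on polyhedral partitions of a polytope, we reduced the number of multiplications in an exact NN from $n(n+1)/2$ to the optimal value $n$. For a final layer of squaring neurons, the optimal worst-case width is $2n+1$. Both values are attained with two relu layers and a size linear in the number $S$ of simplices of an adapted triangulation.

The size bound is a statement for fixed dimension. We have not computed $\gamma_n$, and $S$ can be much larger than $s$ for partitions that are not simplicial. Whether $n$ multiplications can be combined with a size polynomial in both $n$ and $s$ is not settled here.

## APPENDIX

*Proof of Lemma 3:* On each $\mathbb R^\sigma$, write $\langle u,w\rangle=u^\top Bw$, with norm $|\cdot|$. For $\kappa\subseteq\sigma$, let $\Pi_\kappa$ be the orthogonal projection onto $\mathbb R^\kappa$, and put $d_\kappa(u)=|u-\Pi_\kappa u|$. Choose $C\ge1$ such that

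$$C^{-1}d_\kappa(u)\le\max_{i\notin\kappa}|u_i|\le Cd_\kappa(u)\tag{12}$$

for all $\kappa\subseteq\sigma\in K$ and $u\in\mathbb R^\sigma$, where an empty maximum is zero. Then

$$d_{\kappa\cap\mu}(u)\le C^2\max\{d_\kappa(u),d_\mu(u)\}.\tag{13}$$

Put $r_\kappa=(11C^2)^{-|\kappa|}$. For non-empty $\rho\in K$, define

$$Z_\rho=\{w\in\mathcal C_\rho\mid|w|=1,\ d_\kappa(w)\ge r_\kappa\text{ for all }\kappa\subsetneq\rho\}.$$

This set is compact, and its elements have support exactly $\rho$.

*Claim.* Let $y\in\mathcal C_\sigma$ be a unit vector with support $\tau$, and let $w\in Z_\rho$ with $\rho\subseteq\sigma$ and $\rho\not\subseteq\tau$. Then there are $\nu\subseteq\tau$ and $z\in Z_\nu$ with $\langle y,z\rangle>\langle y,w\rangle$.

*Step 1: Construction of $z$.* Choose an inclusion-maximal $\kappa\subsetneq\tau$ with $a:=d_\kappa(w)\le5r_\kappa$. Such a set exists, since the empty set satisfies the inequality. As $\kappa\cap\rho\subsetneq\rho$, (13) gives

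$$r_{\kappa\cap\rho}\le d_{\kappa\cap\rho}(w)\le5C^2r_\kappa.$$

This forces $\kappa\subsetneq\rho$, and hence $a\ge r_\kappa$. Rotate $w$ about $\mathbb R^\kappa$ to the point

$$y^*=\Pi_\kappa w+a\,\frac{y-\Pi_\kappa y}{d_\kappa(y)}\in\mathbb R^\tau.$$

Its coordinates in $\tau\setminus\kappa$ are positive.

Choose an inclusion-minimal $\nu$ with $\kappa\subsetneq\nu\subseteq\tau$ and $d_\nu(y^*)\le2r_\nu$. Such a set exists, since $d_\tau(y^*)=0$. The vector $e=\Pi_\nu y^*-\Pi_\kappa w$ is orthogonal to $\mathbb R^\kappa$ and satisfies $|e|^2=a^2-d_\nu(y^*)^2>0$. Put

$$z=\Pi_\kappa w+ae/|e|\in\mathbb R^\nu.$$

Then $|z|=1$ and $|z-y^*|\le\sqrt2\,d_\nu(y^*)<3r_\nu$.

*Step 2: The inequality.* The points $w$, $y^*$, and $z$ have the same projection onto $\mathbb R^\kappa$ and the same distance $a$ from it. Every point $u$ with these two properties satisfies

$$\langle y,u\rangle=\langle y,y^*\rangle-\frac{d_\kappa(y)}{2a}|u-y^*|^2.$$

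It therefore suffices to show $|z-y^*|<|w-y^*|$. If $\nu=\tau$, then $z=y^*$, while $w\notin\mathbb R^\tau$. Otherwise, the maximality of $\kappa$ gives $d_\nu(w)>5r_\nu$, and so $|w-y^*|>3r_\nu>|z-y^*|$.

*Step 3: Membership in $Z_\nu$.* Let $\mu\subsetneq\nu$.

- If $\mu\subseteq\kappa$, then $d_\mu(z)=d_\mu(w)\ge r_\mu$.
- If $\kappa\subsetneq\mu$, the minimality of $\nu$ gives $d_\mu(z)>2r_\mu-3r_\nu\ge r_\mu$.
- Otherwise, $\mu\cap\kappa$ is a proper subset of both $\mu$ and $\kappa$. The first case and (13) give $r_{\mu\cap\kappa}\le C^2\max\{d_\mu(z),a\}$. Since $C^2a\le5C^2r_\kappa<r_{\mu\cap\kappa}$, we obtain $d_\mu(z)\ge C^{-2}r_{\mu\cap\kappa}\ge r_\mu$.

It remains to check the signs of the coordinates. For $i\in\nu\setminus\kappa$, (12) gives

$$|z_i|\ge C^{-1}d_{\nu\setminus\{i\}}(z)\ge11Cr_\nu>|z_i-y_i^*|.$$

As $y_i^*>0$, we have $z_i>0$.

For $i\in\kappa$, (12) gives $\max_{j\notin\kappa\setminus\{i\}}|z_j|\ge11Cr_\kappa$, whereas $|z_j|\le Ca\le5Cr_\kappa$ for $j\notin\kappa$. Hence

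$$|z_i|\ge11Cr_\kappa>2Ca\ge|z_i-w_i|.$$

As $w_i>0$, we have $z_i>0$. This proves the claim.

*Step 4: A finite set of sites.* For $\emptyset\ne\tau\subsetneq\sigma$, consider

$$\max\{\langle y,z\rangle\mid z\in Z_\nu,\ \nu\subseteq\tau\}-\max\{\langle y,w\rangle\mid w\in Z_\rho,\ \rho\subseteq\sigma,\ \rho\not\subseteq\tau\}.$$

This function is continuous on the unit vectors $y\in\mathcal C_\tau$, and it is positive there by the claim. By compactness, it has a lower bound $\eta>0$ common to all pairs $(\tau,\sigma)$.

Replace each non-empty $Z_\rho$ by a finite set of unit vectors with support $\rho$, at Hausdorff distance less than $\eta/2$ from $Z_\rho$. These vectors are the sites. We first choose those with $|\rho|=1$. We choose the others one at a time, each outside all affine subspaces that are spanned by earlier sites and miss the origin. This is possible because, for $|\rho|\ge2$, each of these finitely many subspaces meets the unit sphere of $\mathbb R^\rho$ in a nowhere dense set.

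The margin $\eta$ gives the support condition in (a). Moreover, $0<\langle y,y\rangle=\sum_iy_i\langle y,e_i\rangle$, so a site with one-element support already shows $t(y)>0$. Condition (c) holds because the sites are distinct unit vectors.

For (b), suppose that the sites active at $y$ are linearly dependent. They lie in the hyperplane $\langle y,\cdot\rangle=t(y)>0$, so the coefficients of a dependence sum to zero. The last-chosen site that occurs in the dependence thus lies in an affine hull of earlier sites that misses the origin. Its support has at least two elements, since the sites with one-element support were chosen first and are independent. This contradicts the choice of the sites. So the active sites are independent, and, because $B$ is positive on $K$, so are the functions $T_v$ on $\mathbb R^{\operatorname{supp}y}$. ■

## REFERENCES

[1] D. Teichrib and M. Schulze Darup, "On the representation of piecewise quadratic functions by neural networks," *IEEE Open J. Control Syst.*, 2025, doi: 10.1109/OJCSYS.2025.3607844.

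[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[3] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," 2018, *arXiv:1611.01491*.

[4] F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff, "Two ReLU layers is all you need," 2026, *arXiv:2610.28587*.

[5] J. P. Zimmermann, "Two hidden layers suffice: The caterpillar net," 2026, *arXiv:2610.26795*.

[6] Z. Lai and L.-H. Lim, "Pierce–Birkhoff conjecture is true for splines," 2025, *arXiv:2507.07976*.

[7] K. He, S. Shi, T. van den Boom, and B. De Schutter, "Approximate dynamic programming for constrained linear systems: A piecewise quadratic approximation approach," *Automatica*, vol. 160, 2024, Art. no. 111456.

[8] J. He and J. Xu, "Deep neural networks and finite elements of any order on arbitrary dimensions," 2023, *arXiv:2312.14276*.

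[9] J. Hu and S. Xu, "Exact neural representation of piecewise polynomials: Optimal depth and function spaces," 2026, *arXiv:2612.12557*.

[10] J. Matoušek, *Lectures on Discrete Geometry*. New York, NY, USA: Springer, 2002.

[11] A. Kripfganz and R. Schulze, "Piecewise affine functions as a difference of two convex functions," *Optimization*, vol. 18, no. 1, pp. 23–29, 1987.

[12] V. A. Zalgaller, "Isometric imbedding of polyhedra," *Dokl. Akad. Nauk SSSR*, vol. 123, no. 4, pp. 599–601, 1958.

[13] S. Krat, "Approximation problems in length geometry," Ph.D. dissertation, Pennsylvania State Univ., 2004.

[14] A. V. Akopyan, "PL-analogue of Nash–Kuiper theorem," preprint (in Russian), 2007.

[15] B. Minemyer, "Approximating continuous maps by isometries," 2015, *arXiv:1508.00435*.

[16] P. Galashin and V. Zolotov, "Extensions of isometric embeddings of pseudo-Euclidean metric polyhedra," 2015, *arXiv:1501.05037*.

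[17] F. Lazarus and F. Tallerie, "A universal triangulation for flat tori," 2022, *arXiv:2203.05496*.

[18] A. Petrunin and A. Yashinski, "Piecewise distance preserving maps," *St. Petersburg Math. J.*, vol. 27, pp. 155–175, 2016.

[19] D. Calegari, "Triangulating PL functions and the existence of efficient ReLU DNNs," 2025, *arXiv:2505.07137*.

[20] L. Zanotti, "Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$," 2025, *arXiv:2503.13001*.

[21] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, vol. 264, pp. 184–202, 1973.

[22] A. Mukherjee and A. Basu, "Lower bounds over Boolean inputs for deep neural networks with ReLU gates," 2017, *arXiv:1711.03073*.
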